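\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ly}{\mathcal{L}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\;}
\allowdisplaybreaks

\begin{document}

\title[Safe step sizes for proportional imitation]
{On the safe step sizes of proportional imitation:\\
From admissibility to convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In discrete time, pairwise proportional imitation is only defined up to a maximal step size $\delta^*$, beyond which population shares become negative. Close to $\delta^*$ it can be chaotic, even in a $2\times2$ congestion game. We ask what fraction of the admissible range is safe in every potential game. For payoffs of degree at most $n-1$, as in random matching in groups of $n$, we show that (i) every trajectory converges if $\delta<\frac{2}{n+2}\delta^*$, whatever the number of actions; and (ii) this fraction is optimal for even $n$, and optimal up to $O(n^{-3})$ for odd $n$. In particular, exactly half of the range is safe under pairwise matching. The potential need not increase at these step sizes, and the proof constructs a corrected potential from Bernstein's inequality.
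\end{abstract}

\maketitle

\section{Introduction}

Potential games are the standard setting in which myopic adjustment leads to equilibrium. If agents imitate more successful agents at a rate proportional to the payoff difference, the population follows the replicator dynamics, and these climb the game's potential \cite{Hel,San}.

When revisions take place in rounds of length $\delta$, the picture changes. Falniowski and Mertikopoulos \cite{FM} compared three discrete-time models of the replicator dynamics in a $2\times2$ congestion game. They found that pairwise proportional imitation (PPI) may be convergent, unstable or Li--Yorke chaotic. It is also the only one of their models whose step size is bounded: above a certain value $\delta^*$, the update leaves the simplex.

In \cite{FM}, this bound is a condition for the model to make sense. It has no evident bearing on stability, since $\delta^*$ depends on the \emph{size} of payoff differences, whereas stability depends on their \emph{slope}. Yet the formulas of \cite{FM} show that none of the games considered there becomes unstable before $\delta^*/2$. This suggests the following question:

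\begin{quote}
\centering\itshape
Is a fixed fraction of the admissible step sizes safe in every potential game? If so, how large is it?
\end{quote}

\para{Our contributions}
We show that there is such a fraction, and that it depends only on the degree of the payoffs. For potential games with payoffs of degree at most $n-1$, we prove the following.
\begin{enumerate}
\item If $\delta<\frac{2}{n+2}\delta^*$, every interior trajectory converges to a Nash equilibrium. The number of actions is arbitrary, the potential need not be concave, and equilibria need not be isolated.
\item If $n$ is even, there is a two-action game in which almost no trajectory converges once $\delta>\frac{2}{n+2}\delta^*$. If $n$ is odd, convergence can fail within $O(n^{-3})$ of the same fraction.
\end{enumerate}
The extremal games come from Chebyshev polynomials. The first of them is the game of \cite{FM} with equal gains. Measured against its admissible range, that game is therefore the least stable of all potential games with pairwise matching.

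\para{Related work}
Chaos under PPI with two actions was observed numerically in \cite{VRS}, studied under the constraint of staying in the simplex in \cite{PMC}, and proved in \cite{FM}. Other protocols for $2\times2$ games are treated in \cite{BCF}. The closest precursor of our result is the two-action convergence statement of \cite{FM}, whose proof is one-dimensional.

With many actions, convergence is known in congestion games for vanishing step sizes \cite{KDB}. It is also known for a related sampling protocol damped by the elasticity of the costs \cite{FRV}. For potentials with nonnegative coefficients, the inequalities of Baum and Eagon \cite{BE} and Baum and Sell \cite{BS} give constant step sizes at which the potential increases; see also \cite{PPP}. In the game of \cite{FM} with equal gains, they reach $\delta^*/4$. To our knowledge, no guarantee for general potential games has been given in terms of $\delta^*$ alone.

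Our threshold has the form $2/(L+1)$, familiar from averaged iterations of $L$-Lipschitz interval maps \cite{BB}. The Lipschitz estimate that we use is a vector form of Bernstein's inequality, in the spirit of Baran \cite{Bar}. We also borrow the use of an intermediate point from interpolation inequalities in smooth optimization \cite{THG}, Rockafellar's construction of a potential from chains \cite{Roc}, and the \L ojasiewicz argument of \cite{AMA}.

\para{Notation}
We write $a_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. Squares and square roots of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may depend on the game and the step size.

\section{Preliminaries}

A continuum of agents chooses among $m$ actions, so the population state is a point $x$ of the unit simplex $\X\subset\R^m$. Action $i$ earns $u_i(x)$, and the mean payoff is $u(x)=\sum_ix_iu_i(x)$. A state is a \emph{Nash equilibrium} if $u_i(x)\le u(x)$ for all $i$. We exclude the trivial case in which all the $u_i$ coincide.

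The game has \emph{order $n\ge2$} if each $u_i$ is a polynomial of degree at most $n-1$. This is the case when agents are randomly matched to play a symmetric $n$-player game. It is a \emph{potential game} if there is a function $\Phi$ such that
\[
\partial_i\Phi-\partial_j\Phi=u_i-u_j\quad\text{on $\X$, for all $i,j$.}
\]
On $\X$, the potential $\Phi$ is then a polynomial of degree at most $n$. Examples include all two-action games of order $n$, matching in common-interest games, and congestion games on any network with costs of degree at most $n-1$.

\section{Dynamics}

Under PPI, an agent playing $i$ switches to $j$ at rate $x_j(u_j(x)-u_i(x))_+$. Over a round of length $\delta$, this gives Model II of \cite{FM}:
\begin{equation}\tag{PPI}\label{PPI}
f_\delta(x)_i=x_i\bigl[1+\delta\,(u_i(x)-u(x))\bigr].
\end{equation}
The map $f_\delta$ sends $\X$ into itself if and only if $\delta\le\delta^*$, where
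\[
1/\delta^*=\max_i\max_{x\in\X}\,\bigl(u(x)-u_i(x)\bigr).
\]
We call these step sizes \emph{admissible}. For $\delta<\delta^*$, the map preserves supports.

In the game of \cite{FM}, normalized so that $u_A-u_B=p-x_A$, one has $\delta^*=4/\max\{p,1-p\}^2$. The equilibrium $p$ loses stability at $\delta=2/(p(1-p))$. This is at least $\delta^*/2$, with equality at $p=1/2$.

\section{Analysis and results}

Let the \emph{safe fraction} $\theta_n$ be the largest $\theta\le1$ such that, in every potential game of order $n$, all trajectories of \eqref{PPI} converge whenever $\delta<\theta\delta^*$.

\begin{theorem}\label{main}
Let $n\ge2$.
\begin{enumerate}
\item In every potential game of order $n$, and for every $0<\delta<\frac{2}{n+2}\delta^*$, each trajectory of \eqref{PPI} converges to a fixed point. Each interior trajectory converges to a Nash equilibrium.
\item If $n$ is even, there is a two-action game of order $n$ in which, for every $\delta\in(\frac{2}{n+2}\delta^*,\delta^*]$, only countably many trajectories converge. Hence
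\[
\theta_n=\frac{2}{n+2}.
\]
\item If $n$ is odd, then
\[
\frac2{n+2}\le\theta_n\le\frac{2}{1+(n+1)\sqrt{\cos\frac{\pi}{n+1}}}=\frac2{n+2}+O(n^{-3}).
\]
\end{enumerate}
\end{theorem}

In particular, there are no Li--Yorke pairs below the threshold. The condition is also easy to check: if payoffs at any one state differ by at most $\Delta$, then $\delta^*\ge1/\Delta$, so $\delta\Delta<2/(n+2)$ suffices.

\subsection{Skeleton of the proof of Theorem \ref{main}}

Multiplying payoffs by $\delta^*$, we assume from now on that $\delta^*=1$, and we write $\theta$ for the step size. Put
\[
F=f_1,\qquad q_i(x)=\sqrt{1+u_i(x)-u(x)},\qquad V(x)=\sum_ix_i(u_i(x)-u(x))^2.
\]
Then $F_i(x)=x_iq_i(x)^2$ and $f_\theta=(1-\theta)\,\mathrm{id}+\theta F$. Part (1) rests on the following statement.

\begin{proposition}\label{lyap}
If $0<\theta<2/(n+2)$, there is a function $\Psi\colon[0,\infty)\to\R$ with $|\Psi(q)|\le C(q-1)^2$ such that
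\[
\Ly(x)=\Phi(x)+\theta\sum_ix_i\Psi(q_i(x))
\]
satisfies $\Ly(f_\theta(x))-\Ly(x)\ge cV(x)$ for all $x\in\X$.
\end{proposition}

In Section \ref{aux}, we show that admissibility alone forces $F$ to be $(n+1)$-Lipschitz in square-root coordinates. This bounds increments of $\Phi$ by sums with one term per action, which removes the dependence on $m$. What remains is a scalar inequality for $\Psi$. We solve it first in the limit $\theta\to0$ (Section \ref{limit}) and then for positive $\theta$ (Section \ref{scalar}). Section \ref{below} proves part (1), and Section \ref{above} proves parts (2) and (3).

\subsection{Auxiliary results}\label{aux}

Let $L=n+1$, so that $F$ has degree at most $L$. For $\xi\in(0,\infty)^m$, define
\[
Q(\xi)=\sqrt{F(\xi^2/\|\xi\|^2)},\qquad G(\xi)=\log\|\xi\|^2+\Phi(\xi^2/\|\xi\|^2).
\]
Differentiating, we get $\partial_iG(\xi)=2Q_i(\xi)^2/\xi_i$.

\begin{lemma}\label{bern}
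If $z,\xi\in(0,\infty)^m$ and $\|z\|=1$, then $\|Q(\xi)-Q(z)\|\le L\|\xi-z\|$.
\end{lemma}

\begin{proof}
Let $z(t)$ be a unit-speed great circle with $z(0)=z$ and $z(\alpha)=\xi/\|\xi\|$, where $0\le\alpha\le\pi/2$. We have $z(t)^2\in\X$ for every real $t$. Hence $F_i(z(t)^2)$ is a nonnegative trigonometric polynomial of degree at most $L$ in $2t$. By the Fej\'er--Riesz theorem, it equals $|P_i(t)|^2$ for a complex trigonometric polynomial $P_i$ with frequencies in $[-L,L]$.

The curve $P=(P_i)$ lies on the unit sphere of $\mathbb C^m$. Bernstein's inequality $\sup|T'|\le L\sup|T|$, applied to each linear functional $T$ of $P$, shows that its speed is at most $L$. Thus
\[
\|Q(\xi)-Q(z)\|\le\|P(\alpha)-P(0)\|\le2\sin\frac{(L\alpha)\wedge\pi}{2}\le L\sin\alpha\le L\|\xi-z\|,
\]
where the third inequality uses $L\ge2$ and the concavity of the sine.
\end{proof}

Lemma \ref{bern} does not say that each $Q_i$ is controlled by its own coordinate. Nevertheless, $G$ obeys the bounds that would hold if it were. All integrals below are oriented.

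\begin{lemma}\label{sep}
For $z,\xi$ as in Lemma \ref{bern},
\begin{multline*}
\sum_i\int_{z_i}^{\xi_i}\frac2t\bigl(Q_i(z)-L(t-z_i)\bigr)_+^2\,dt\le G(\xi)-G(z)\\
\le\sum_i\int_{z_i}^{\xi_i}\frac2t\bigl(Q_i(z)+L(t-z_i)\bigr)_+^2\,dt.
\end{multline*}
\end{lemma}

\begin{proof}
It suffices to prove this with any $L'>L$ in place of $L$. Let $H(\xi)$ be the middle expression minus the left one. Among the minimizers of $H$ on the box with opposite corners $z$ and $\xi$, choose one, $z+h$, closest to $z$.

Wherever $Q_i(z)-L'h_i<0$, we have $h_i>0$ and $\partial_iH\ge0$. Our choice therefore ensures that $Q_i(z)-L'h_i\ge0$ for all $i$. Minimality gives $h_i\partial_iH\le0$, that is,
\[
h_i\bigl(Q_i(z+h)-Q_i(z)+L'h_i\bigr)\le0\quad\text{for all }i.
\]
Hence $\|Q(z+h)-Q(z)\|\ge L'\|h\|$. Lemma \ref{bern} forces $h=0$, so $H\ge0$ on the box.

For the upper bound, replace $-L'$ by $L'$ in $H$ and take a maximizer closest to $z$. In the same way, $Q_i(z)+L'h_i\ge0$ and $h_i(Q_i(z+h)-Q_i(z)-L'h_i)\ge0$. Again $h=0$.
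\end{proof}

\subsection{The scalar inequality in the limit}\label{limit}

For $p,s\ge0$, let
\[
J(p,s)=\tfrac14(p+s)(s-p)_+^2 .
\]
For $s>p$, we have $\partial_sJ=s^2-\frac14(p+s)^2$ and $\partial_pJ=p^2-\frac14(p+s)^2$. So $J$ is nondecreasing in $s$ and nonincreasing in $p$. It is also \emph{submodular}: its increments in $s$ are nonincreasing in $p$.

Let $U(e)=e^2+e^3/3$ and $\bar q=(1+\sqrt5)/2$. For $q=1+e\in[0,\bar q]$, put
\[
p_0(q)=1-e-e^2\in[0,\tfrac54],\qquad g_0(q)=U(e)-U(-e-e^2)=-\tfrac13e^3(2+e)^2(1-e).
\]

\begin{lemma}\label{lim}
There is a nonincreasing function $\psi\colon[0,\bar q]\to\R$ with $\psi(1)=0$ such that, for all $q,s\in[0,\bar q]$,
\begin{equation}\label{eqlim}
\psi(q)-\psi(s)\le g_0(q)+J(p_0(q),s)-\tfrac1{500}\mathbf 1_{\{q=\bar q\}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa(q,s)$ be the right side of \eqref{eqlim}, with $p_0(q)$ replaced by $5/4$ when $q<1/2$. This can only lower it. The modified $p_0$ is nonincreasing, so $\kappa$ is supermodular.

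\smallskip\noindent\emph{Step 1: $\kappa(q,s)+\kappa(s,q)\ge0$.}
Write $q=1+e$ and $s=1+\tilde e$, with $e\ge\tilde e$. Let $S$ be the sum without the indicator terms. If $e\le0$, all its terms are nonnegative, so assume $e>0$.

For $s\le1$ we have $g_0'(s)=-\tilde e^2(4-5\tilde e^2-2\tilde e^3)\le-\tilde e^2$, while $\partial_sJ\le s^2$. Hence $S$ is nonincreasing in $s$ on $[0,\frac12]$, and we may assume $s\ge\frac12$. If $e+\tilde e\le0$, then $q\ne\bar q$ and
\[
S\ge g_0(1+e)+g_0(1-e)=\tfrac23e^6\ge0.
\]

Otherwise, put
\[
a=\frac{e+\tilde e}2>0,\qquad d=\frac{e-\tilde e}2,\qquad b=\frac{a^2+d^2}2,\qquad B=(1+a)b.
\]
Now $s>p_0(q)$ and $q>p_0(s)$. The identity $U(y+t)+U(y-t)=2U(y)+2(1+y)t^2$ gives
\begin{align*}
\tfrac14S&=\tfrac12\bigl[U(a+d)+U(a-d)-U(-b-(1+a)d)-U(-b+(1+a)d)\bigr]\\
&=U(a)-U(-b)+(1+a)d^2(B-a)\\
&=(B-a)^2-(1+a)a^2(B-a)+(B^2-b^2)+\tfrac13(a^3+b^3).
\end{align*}
Since $b\le e^2/2$, we have $B<0.31$. If $a\ge B$, the first two terms are nonnegative. If $a<B$, their sum is at least $-(1+a)^2a^4/4\ge-a^3/6$. In both cases,
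\[
S\ge\tfrac23a^3+\tfrac43b^3.
\]
Suppose that $q=\bar q$. Then either $a\ge0.12$ and $b\ge e^2/4>0.095$, or $a<0.12$ and $b\ge d^2/2>0.12$. Either way, $S>1/500$. If also $s=\bar q$, then $a>0.6$ and $S>2/500$.

\smallskip\noindent\emph{Step 2: construction of $\psi$.}
Consider the sum of $\kappa$ along a cycle of points, and sort these points as $q_1\le\dots\le q_l$. By supermodularity, matching first and second arguments in opposite orders can only lower the sum. The sum is therefore at least $\sum_j\kappa(q_j,q_{l+1-j})$, which is nonnegative by Step 1.

Let $-\psi(s)$ be the infimum of the sums of $\kappa$ along chains of at least one step from $1$ to $s$. It is finite, because every such chain can be closed into a cycle. We have $\psi(1)=0$, because $\kappa(1,1)=0$. Appending a step gives $\psi(q)-\psi(s)\le\kappa(q,s)$. Finally, $\psi$ is nonincreasing because $\kappa$ is nondecreasing in $s$.
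\end{proof}

Setting either variable in \eqref{eqlim} equal to $1$, we obtain
\begin{equation}\label{psibound}
-J(1,q)\le\psi(q)\le g_0(q)+J(p_0(q),1).
\end{equation}
In particular, $|\psi(q)|\le C(q-1)^2$, and $\psi\le g_0$ on $[0,1]$.

\subsection{The scalar inequality for positive step sizes}\label{scalar}

Fix $0<\theta\le2/5$, and put
\[
N=\frac2\theta-1\ge4,\qquad K=\frac{N+1}N,\qquad\lambda=1-\frac32\theta\ge\frac25.
\]
For $q\ge0$, let $w=1+\theta(q^2-1)$ and $\ell(t)=(q-N(t-1))_+$, and define
\[
p=p(q)=\frac{\ell(\sqrt w)}{\sqrt w},\qquad g(q)=\frac2\theta\int_1^{\sqrt w}\frac{\ell(t)^2}t\,dt-(q^2-1).
\]
On $[0,\bar q]$, these functions tend to $p_0$ and $g_0$ as $\theta\to0$.

\begin{lemma}\label{key}
There is a function $\Psi\colon[0,\infty)\to\R$ with $|\Psi(q)|\le C(q-1)^2$ such that
\begin{equation}\label{eqkey}
g(q)+w\bigl[KJ(p,s\wedge2)+\Psi(s)\bigr]\ge\Psi(q)\qquad\text{for all }q,s\ge0.
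\end{equation}
\end{lemma}

\begin{proof}
Let $p_*=\frac54+\frac25\theta$, and define
\[
\Psi(q)=\begin{cases}\lambda\psi(q),&q\le\bar q,\\
\lambda\psi(\bar q)+J(p_*,\bar q)-J(p_*,q\wedge2),&q>\bar q.\end{cases}
\]
The bound on $|\Psi|$ follows from \eqref{psibound}.

\smallskip\noindent\emph{Step 1: reductions.}
We have $p=((q+N)/\sqrt w-N)_+$. This is nonincreasing for $q\ge1$ and equals $1$ at $q=1$. By Cauchy--Schwarz and $N\ge4$,
\[
\frac{(q+N)^2}{w}\le\frac1\theta+\frac{N^2}{1-\theta}=\Bigl(N+\frac54\Bigr)^2+\frac{15}{16}+\frac2{N-1}\le(N+p_*)^2,
\]
so $p\le p_*$. By submodularity, the bracket in \eqref{eqkey} does not increase when $s>\bar q$ is replaced by $\bar q$. We may therefore assume $s\le\bar q$.

If $q,s\ge1$, submodularity gives $J(p,s)\ge J(p,1)+J(1,s)$. By \eqref{psibound}, the bracket does not increase when $s$ is replaced by $1$. Since $\psi\ge0$ on $[0,1]$, it suffices for $q\ge1$ to prove
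\begin{equation}\label{up}
g(q)+wKJ(p,s)+\lambda\psi(s)\ge\Psi(q)\qquad(0\le s\le1).
\end{equation}
This is clear for $q=1$.

\smallskip\noindent\emph{Step 2: comparison with the limit.}
Let $q=1+e\le\bar q$ with $e\ne0$. Write $p_0=p_0(q)$, $r=q^2-1$, and
\[
h=\sqrt w-1,\quad R=\frac{2h}\theta,\quad k=\frac Re,\quad\eta=\frac{\theta R^2}4,\quad\tau=\frac\eta{e^2}=\frac{\theta k^2}4,\quad\chi=\frac{h+h^2/4}e .
\]
Then $r=R+\eta=R(1+h/2)$ and $k=2+e(1-\tau)$. Also $h\ge\theta e$, by the concavity of the square root. We have $q-Nh=p_0+\eta+h>0$, and so
\begin{equation}\label{dp}
\sqrt w\,(p-p_0)=\eta+h(e+e^2)\ge0.
\end{equation}
The substitution $t=1+\theta y/2$ gives $\ell(t)=t+e-y$ and
\[
g(q)=U(e)-U(e-R)-\frac\theta2\int_0^R\frac{(e-y)^2y}{1+\theta y/2}\,dy.
\]
With $\rho=\max\{1,w^{-1/2}\}$, we have
\begin{align*}
U(e)-U(e-R)-g_0(q)&=\eta\bigl(1-p_0^2-p_0\eta-\tfrac13\eta^2\bigr),\\
(1-\lambda)g_0(q)&=-2\eta e(1-e)(1+h/2)^2,\\
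\frac\theta2\int_0^R\frac{(e-y)^2y}{1+\theta y/2}\,dy&\le\rho\eta e^2\bigl(1-\tfrac43k+\tfrac12k^2\bigr).
\end{align*}
Combining these, we obtain $g(q)-\lambda g_0(q)\ge\eta e^2X$, where
\begin{equation}\label{X}
X=3-2e-e^2-p_0\tau-\tfrac13e^2\tau^2-2(1-e)\chi-\rho\bigl(1-\tfrac43k+\tfrac12k^2\bigr).
\end{equation}
Finally, $1-\lambda/K=2\theta-\frac34\theta^2\ge1.7\,\theta$. Young's inequality then gives
\begin{equation}\label{young}
K(y-D)_+^2\ge\lambda y_+^2-\frac{\lambda}{1.7\,\theta}D^2\qquad(y\in\R,\ D\ge0).
\end{equation}

\smallskip\noindent\emph{Step 3: the case $q<1$.}
Here $1\le k\le2$, both $\tau$ and $\chi$ lie in $[0,\theta]$, and $\rho\le1.3$. The last term subtracted in \eqref{X} is at most $0.44$, and $-2e-e^2+2e\theta\ge0$. Hence
\[
X\ge2.56-3.4\,\theta\ge2\lambda.
\]
By \eqref{dp}, $w(p-p_0)^2=\frac14\theta\eta(R+2e+2e^2)^2\le4\theta\eta e^2$. Since $p\ge p_0$ and $p_0+s\le3$, inequality \eqref{young} yields
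\[
wKJ(p,s)\ge w\lambda J(p_0,s)-2\lambda\eta e^2.
\]
By \eqref{eqlim}, the left side of \eqref{eqkey} is therefore at least
\[
\lambda g_0(q)+w\lambda\bigl[J(p_0,s)+\psi(s)\bigr]\ge\lambda g_0(q)+w\lambda\bigl[\psi(q)-g_0(q)\bigr].
\]
This is at least $\lambda\psi(q)$, because $w\le1$ and $\psi(q)\le g_0(q)$.

\smallskip\noindent\emph{Step 4: the case $1<q\le\bar q$.}
By \eqref{eqlim}, inequality \eqref{up} will follow from
\begin{equation}\label{dom}
g(q)+wKJ(p,s)\ge\lambda\bigl[g_0(q)+J(p_0,s)\bigr]\qquad(0\le s\le1).
\end{equation}
Here $\rho=1$ and $2\le k\le2+e<2.62$. Thus $\theta k(k+1)\le4$, that is, $\tau\le k/(k+1)<4/5$. It follows that
\[
\chi=\frac{\tau(2k+e\tau)}{k^2}\le\tau,\qquad\tfrac12(1-\tau)^2+\tfrac13\tau^2\le\tfrac12-\tfrac13\tau.
\]
Put $P(e)=\frac83-\frac83e-\frac32e^2$ and $A(e)=3-\frac{11}3e-\frac43e^2$. Both are positive in our range. Substituting $k=2+e(1-\tau)$ into \eqref{X}, we get
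\[
X\ge P(e)-\tau A(e)\ge P(e)-\theta(1+e/2)^2A(e)\ge\lambda P(e).
\]
The last inequality holds because $e^3\ge e^2-e/4$, and so
\[
\tfrac32P(e)-(1+e/2)^2A(e)=1-\tfrac{10}3e+2e^2+\tfrac94e^3+\tfrac13e^4\ge(1-2e)^2.
\]
This proves \eqref{dom} when $s\le p_0$.

Otherwise, let $v=1-s\in[0,e+e^2]$. We have $\sqrt w(s-p)=s-p_0-D$, where $D=\eta+hv$ and $D^2=\frac14\theta\eta(R+2v)^2$. Since $p\ge p_0$ and $R\le r$, inequality \eqref{young} gives
\[
wKJ(p,s)\ge\lambda J(p_0,s)-\frac{\lambda\eta}{27}\,Y,\qquad Y=(1+p_0-v)(r+2v)^2.
\]
It remains to check that $Y\le27e^2P(e)$. If $e\le1/3$, then $Y$ increases with $v$ on $[0,e+e^2]$, so
\[
Y\le2(1-e)(4+3e)^2e^2\le38e^2\le27e^2P(e).
\]
If $e\ge1/3$, the AM--GM inequality gives $Y\le\frac2{27}(4-e^2)^3<4.4$. The log-concave function $27e^2P(e)$ exceeds $4.5$ at both ends of $[\frac13,\bar q-1]$, hence throughout. This proves \eqref{dom}.

\smallskip\noindent\emph{Step 5: the case $q>\bar q$.}
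The term $wKJ(p,s)$ is nondecreasing in $q$. By \eqref{dom} and \eqref{eqlim} at $\bar q$, it suffices to show that
\begin{equation}\label{tail}
g(q)-\Psi(q)\ge g(\bar q)-\Psi(\bar q)-\lambda/500.
\end{equation}
We have
\[
g'(q)=I(q)+2qp^2-2q,\qquad I(q)=\frac4\theta\int_1^{\sqrt w}\frac{\ell(t)}t\,dt.
\]
The measure $\ell(t)\,dt$ on $[1,\sqrt w]$ has mass $(q^2-wp^2)/(2N)$ and barycenter at most $1+q/(3N)$. By Jensen's inequality,
\[
I(q)\ge\beta(q^2-wp^2),\qquad\beta=\frac{N+1}{N+q/3}.
\]
On $[\bar q,2]$, we have $\beta\ge1+\theta(3-q)/6$, $\beta w\le2q$ and $q^2(3-q)\ge3.6$. Thus $g'(q)\ge q^2-2q+0.6\,\theta$ there, and
\[
(g-\Psi)'(q)\ge2q^2-2q+0.6\,\theta-\tfrac14(q+p_*)^2\ge-0.06+2.9\,(q-\bar q).
\]
The last inequality compares values at $\bar q$ and derivatives. The total decrease of $g-\Psi$ on $[\bar q,2]$ is therefore at most $0.06^2/5.8<\lambda/500$.

At $q=2$ we have $\sqrt w\ge1+\theta$, so $\sqrt w\,p\le\theta$ and $I(2)\ge(1+\theta/6)(4-\theta^2)\ge4$. Since $I(q)/q$ is nondecreasing, $g'\ge0$ on $[2,\infty)$, where $\Psi$ is constant. This proves \eqref{tail}.
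\end{proof}

\subsection{Game dynamics below the threshold}\label{below}

\begin{proof}[Proof of Proposition \ref{lyap} for $n=2$]
Here we can take $\Psi=0$. Let $H$ be the Hessian form of $\Phi$. Given $y,\tilde y\in\X$, the function $\phi(t)=\frac d{dt}\Phi(y+t(\tilde y-y))$ is affine with slope $H(\tilde y-y)$. Since $u_i-u\ge-1$, we have $(1-t)\phi(t)\ge-1$ and $t\phi(t)\le1$. So $\phi(\frac34)\ge-4$ and $\phi(\frac14)\le4$, which gives $H(\tilde y-y)\ge-16$.

The vector $d=F(x)-x$ can be written as $\frac12\|d\|_1(\tilde y-y)$, and $\|d\|_1^2\le V(x)$. Therefore
\[
\Phi(x+\theta d)-\Phi(x)=\theta V(x)+\tfrac12\theta^2H(d)\ge\theta(1-2\theta)V(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{lyap} for $n\ge3$]
Now $\theta<2/5$ and $N>L$. Take $\Psi$ from Lemma \ref{key}. For $q,s\ge0$, let $\mu=1-((s\wedge2)-p)_+/(2N)\in(0,1]$. For $M\in\{L,N\}$, put
\[
E_M(q,s)=\int_1^{\mu\sqrt w}\frac2t\bigl(q-M(t-1)\bigr)_+^2\,dt+w\int_\mu^1\frac2t\bigl(s-M(1-t)\bigr)_+^2\,dt.
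\]
Let $x^+=f_\theta(x)$, $q_i=q_i(x)$ and $s_i=q_i(x^+)$, and let $w_i,\mu_i$ be the corresponding values. Then $x_i^+=w_ix_i$. The map $F$ preserves faces, so we may apply Lemma \ref{sep} on the common support of $x$ and $x^+$. Take $\xi_i=\mu_i\sqrt{x_i^+}$. Use the lower bound with $z=\sqrt x$ and the upper bound with $z=\sqrt{x^+}$. Subtracting, we obtain
\begin{equation}\label{step}
\Phi(x^+)-\Phi(x)\ge\sum_ix_iE_L(q_i,s_i).
\end{equation}

We first bound $E_N$. Split its first integral at $\sqrt w$, and write $\sigma=s\wedge2$. Then
\begin{align}
E_N(q,s)-\theta(q^2-1)&\ge\theta g(q)+w\int_\mu^1\frac2t(p+\sigma)\bigl(\sigma-p-2N(1-t)\bigr)\,dt\notag\\
&\ge\theta\bigl[g(q)+wKJ(p,\sigma)\bigr]\ge\theta\bigl[\Psi(q)-w\Psi(s)\bigr].\label{EN}
\end{align}
Here we used $t\le1$, $2/N=\theta K$ and Lemma \ref{key}.

Next we claim that, for $q,s$ in a bounded interval,
\begin{equation}\label{strict}
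E_L(q,s)-E_N(q,s)\ge c(q-1)^2.
\end{equation}
Each of the two integrals contributes a nonnegative continuous function to this difference. Suppose $q\ne1$. If $\mu\sqrt w\ne1$, the first contribution is positive (note that $\mu\sqrt w>1$ forces $q>1$). If $\mu\sqrt w=1$, then $\mu<1$, so $s>0$ and the second contribution is positive. By compactness, we need only consider $q$ near $1$.

For such $q$, either $|\mu\sqrt w-1|\ge c|q-1|$, or $1-\mu\ge c|q-1|$ and $s>p\ge\frac12$. In the corresponding integral, the integrands for $L$ and $N$ differ by at least $c|t-1|$ near $t=1$. Integration gives \eqref{strict}.

The $q_i$ are bounded on $\X$, and $\sum_ix_i(q_i^2-1)=0$. Hence \eqref{step}, \eqref{EN} and \eqref{strict} give
\[
\Ly(x^+)-\Ly(x)\ge c\sum_ix_i(q_i-1)^2\ge cV(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\textup{(1)}]
Let $(x^j)$ be a trajectory. The sequence $\Ly(x^j)$ increases to a finite limit $\Ly_\infty$, so $V(x^j)\to0$. Since $|\Ly-\Phi|\le CV$, we also have $\Phi(x^j)\to\Ly_\infty$.

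The function $z\mapsto\Phi(z^2)$ is analytic on the unit sphere, and its gradient has norm $2\sqrt{V(z^2)}$. By \L ojasiewicz's gradient inequality and compactness, there is $\alpha\in[\frac12,1)$ such that $|\Phi-\Ly_\infty|^\alpha\le C\sqrt V$ wherever $\Phi$ is close to $\Ly_\infty$. Thus $D_j=\Ly_\infty-\Ly(x^j)$ satisfies $D_j^\alpha\le C\sqrt{V(x^j)}$ for large $j$. If $D_j=0$, then $x^j$ is fixed. Otherwise,
\[
D_j^{1-\alpha}-D_{j+1}^{1-\alpha}\ge(1-\alpha)\frac{D_j-D_{j+1}}{D_j^\alpha}\ge c\sqrt{V(x^j)}\ge c\|x^{j+1}-x^j\|_1.
\]
So the trajectory has finite length and converges to a fixed point $x^*$.

Suppose that it is interior and that $u_i(x^*)>u(x^*)$ for some $i$. Then $x_i^j$ eventually grows geometrically, which is impossible. Hence $x^*$ is a Nash equilibrium.
\end{proof}

\subsection{Game dynamics above the threshold}\label{above}

Let $T_L$ be the Chebyshev polynomial of degree $L=n+1$. Put $a=1$ if $n$ is even, and $a=\cos^2\frac\pi{2L}$ if $n$ is odd. The polynomial
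\[
F(x)=\tfrac12\bigl(1-T_L(1-2ax)\bigr)=\sin^2\bigl(L\arcsin\sqrt{ax}\bigr)
\]
maps $[0,1]$ onto itself and fixes both endpoints. Writing $x=x_A$, define a two-action game of order $n$ by
\[
u_A=\frac{F(x)-x}{x(1-x)},\qquad u_B=0.
\]
Then $f_\theta(x)=x+\theta(F(x)-x)$. Since $F$ vanishes at an interior point, $\delta^*=1$. At any interior fixed point, differentiation gives
\begin{equation}\label{mult}
|F'(x)|=L\sqrt{\frac{a(1-x)}{1-ax}}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}\textup{(2)}]
For even $n$, we have $F'=\pm L$ at interior fixed points and $F'=L^2$ at the endpoints. If $\theta>2/(L+1)$, then $|f_\theta'|>1$ at every fixed point. A trajectory can then converge only by landing on a fixed point. As $f_\theta$ is finite-to-one, only countably many trajectories do so.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\textup{(3)}]
The lower bound is part (1). For the upper bound, note that the first decreasing branch of $F$ contains a fixed point $x^*$ with $ax^*\le\sin^2(\pi/L)\le\frac12$. By \eqref{mult},
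\[
F'(x^*)\le-L\sqrt{2a-1}=-L\sqrt{\cos(\pi/L)}.
\]
So $f=f_\theta$ satisfies $f'(x^*)<-1$ whenever $\theta$ exceeds the stated bound.

Let $b$ be the smallest fixed point of $f^2$ to the right of $x^*$. Then $f(x)<x<f^2(x)$ on $(x^*,b)$. If $f(b)=b$, points $x$ just below $b$ would satisfy $f^2(x)<f(x)<x$, a contradiction. Hence $b$ has period two, and its trajectory does not converge.
\end{proof}

\begin{remark*}
The correction term in Proposition \ref{lyap} cannot be dropped. Take the game above with $n=4$, and put $y=1-2x$. The dynamics are $y\mapsto y-4\theta y(4y^2-1)(1-y^2)$, and the potential is an increasing affine function of $-(4y^2-1)^2$. For $\theta=0.33<\theta_4$ and $y=0.55$, one step raises $|4y^2-1|$ from $0.21$ to more than $0.212$. So the potential falls, although every trajectory converges.
\end{remark*}

\section{Discussion}

The requirement that imitation keep population shares nonnegative also controls its long-run behavior. In a potential game of order $n$, any step below $\frac2{n+2}\delta^*$ gives global convergence. For even $n$, this is exactly where an equilibrium of a two-action game can first lose stability. Adding actions therefore produces no earlier failure, whether local or global.

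Several questions remain. We have not determined $\theta_n$ exactly for odd $n$, nor treated the endpoint $\delta=\frac2{n+2}\delta^*$. For $n\ge4$, the extremal potentials are not concave, so congestion games with increasing costs may have a larger safe fraction. Finally, our examples show that convergence fails just above the threshold, and we do not know whether Li--Yorke chaos can begin there as well.

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005).

\bibitem{Bar} M. Baran. Bernstein type theorems for compact sets in $\R^n$. \emph{J. Approx. Theory} 69 (1992).

\bibitem{BE} L. E. Baum and J. A. Eagon. An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. \emph{Bull. Amer. Math. Soc.} 73 (1967).

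\bibitem{BS} L. E. Baum and G. R. Sell. Growth transformations for functions on manifolds. \emph{Pacific J. Math.} 27 (1968).

\bibitem{BCF} J. Bielawski, \L. Cholewa, and F. Falniowski. The emergence of chaos in population game dynamics induced by comparisons. arXiv:2412.06037.

\bibitem{BB} D. Borwein and J. Borwein. Fixed point iterations for real functions. \emph{J. Math. Anal. Appl.} 157 (1991).

\bibitem{FM} F. Falniowski and P. Mertikopoulos. On the discrete-time origins of the replicator dynamics: From convergence to instability and chaos. arXiv:2402.09824.

\bibitem{FRV} S. Fischer, H. R\"acke, and B. V\"ocking. Fast convergence to Wardrop equilibria by adaptive sampling methods. \emph{SIAM J. Comput.} 39 (2010).

\bibitem{Hel} D. Helbing. A mathematical model for behavioral changes by pair interactions. In \emph{Economic Evolution and Demographic Change}. Springer, 1992.

\bibitem{KDB} W. Krichene, B. Drigh\`es, and A. M. Bayen. Learning Nash equilibria in congestion games. arXiv:1408.0017.

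\bibitem{PPP} G. Palaiopanos, I. Panageas, and G. Piliouras. Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos. arXiv:1703.01138.

\bibitem{PMC} V. Pandit, A. Mukhopadhyay, and S. Chakraborty. Weight of fitness deviation governs strict physical chaos in replicator dynamics. arXiv:1703.10767.

\bibitem{Roc} R. T. Rockafellar. Characterization of the subdifferentials of convex functions. \emph{Pacific J. Math.} 17 (1966).

\bibitem{San} W. H. Sandholm. \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.

\bibitem{THG} A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. \emph{SIAM J. Optim.} 27 (2017).

\bibitem{VRS} D. Vilone, A. Robledo, and A. S\'anchez. Chaos and unpredictability in evolutionary dynamics in discrete time. arXiv:1103.1484.

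\end{thebibliography}

\end{document}
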